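# Elicitation Frontiers of Norms, Entropy, and Central Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casalaina-Martin, Frongillo, Morgan, and Waggoner showed that one report cannot elicit the $k$-norm of a distribution from $m<k$ observations, and asked what happens with several reports. We show, under weaker hypotheses than theirs, that a distribution on $N$ outcomes requires at least $(N-2)/(2m)$ reports. For fixed $k$ this is optimal up to a constant factor. Under a nondegeneracy condition we raise the bound to $\lceil N/2\rceil$, and we construct a loss that attains it when $k$ is odd and $m=k-1$. We also show that Shannon entropy requires $N-1$ reports for every number of observations, and we complete the elicitation frontier of the central moments.

## 1 Introduction

The loss used in empirical risk minimization determines which statistic of the data is learned. Many statistics minimize no expected loss, and there are two known remedies. One can elicit $d$ auxiliary reports and compute the statistic from them, or one can let the loss see $m$ independent observations at once. Casalaina-Martin et al. (2017) introduced the second remedy and called the minimal feasible pairs $(d,m)$ the *elicitation frontier*.

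Their main lower bound concerns the $k$-norm of a distribution on $N\ge3$ outcomes. One observation requires $N-1$ reports, while $k$ observations require only one. They proved that a single smooth report does not suffice when $m<k$, and they left open both the rest of this frontier and the general problem of lower bounds for $d\ge2$. Does the number of reports fall gradually as observations are added? Could two reports and two observations suffice for every $N$ and $k$?

We show that the number of reports stays linear in $N$ until the $k$th observation arrives. The techniques of Section 4 give, for $m<k$ and any continuous report,
$$
d\ \ge\ \max\Big\{2,\ \ \frac{N-2}{2m},\ \ \Big(1-\frac{\log 4m}{\log k}\Big)(N-1)\Big\}.
$$
For *regular* reports, which include those elicited by smooth losses with nonsingular Hessian, they give
$$
d\ \ge\ \max\Big\{\Big\lceil \frac N2\Big\rceil,\ \ \Big(1-\frac{3m}{k}\Big)(N-1)\Big\}.
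$$

In Section 5 we construct losses showing that $\lceil N/2\rceil$ is exact for odd $k$ and $m=k-1$, and within one of exact whenever $2\lceil k/3\rceil\le m<k$. This determines the whole regular frontier of the 3-norm. We then show that extra observations never help with Shannon entropy, whereas two observations and two reports suffice for every central moment.

### 1.1 Related work

Elicitation complexity with one observation was developed by Lambert et al. (2008) and Frongillo and Kash (2021). The latter show that norms and entropies have maximal complexity in that setting. Jia (2026) proved that the $k$th central moment needs $k$ reports with one observation. Frongillo et al. (2018) study regression with multi-observation losses. We know of no earlier lower bound that excludes a pair $(d,m)$ with $d,m\ge2$.

Our methods have precedents in algebra. Section 4.1 adapts the use of Taylor coefficients and singular loci in the study of Schmidt rank (Kazhdan et al., 2021). Perturbing away a multiple root is an idea familiar from Bürgisser (2004). Section 4.2 is close in method to Sheshadri (2026), who bounds the determinantal complexity of power sums by applying Bézout's theorem to kernel equations and passing to a limit; see also Kumar and Volk (2026).

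## 2 Preliminaries

Let $\Delta$ be the simplex of distributions on $N\ge3$ outcomes, and put $n=N-1$. Dropping one coordinate identifies its interior $\Delta^\circ$ with an open subset of $\mathbb R^n$. A *property* is a function on $\Delta$.

The expectations of functions of $m$ i.i.d. observations from $p$ are exactly the polynomials in $p$ of degree at most $m$. We therefore describe losses and identification functions by their expectations. Multiplying terms by powers of $\sigma(x)=\sum_i x_i$, we may also regard these polynomials as forms of degree $m$ on $\mathbb R^N$.

**Definition 1** (Casalaina-Martin et al., 2017). A property $\Gamma$ is *$(d,m)$-elicitable* if $\Gamma=\psi\circ\hat\Gamma$ for some link $\psi$ and some $\hat\Gamma:\Delta\to\mathcal R\subseteq\mathbb R^d$ satisfying the following.

1. There are polynomials $L_r$ of degree at most $m$ such that, for every $p$, the report $\hat\Gamma(p)$ uniquely minimizes $L_r(p)$ over $r\in\mathcal R$.
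2. Each level set $\hat\Gamma^{-1}(r)$ is the zero set in $\Delta$ of a $d$-tuple $V_r$ of polynomials of degree at most $m$.

The *elicitation frontier* consists of the minimal such pairs $(d,m)$.

Lower bounds need some further condition. If $r\mapsto q_r$ is a bijection from $\mathbb R$ to $\Delta$, then $L_r(p)=V_r(p)=\|p-q_r\|_2^2$ makes every property $(1,2)$-elicitable. Casalaina-Martin et al. require $\hat\Gamma$ and $\psi$ to be $C^\infty$. We use two conditions, of which the first is weaker than theirs.

**Definition 2.** A property is *continuously* $(d,m)$-elicitable if $\hat\Gamma$ can be taken continuous. It is *regularly* $(d,m)$-elicitable if $\hat\Gamma$ and $V$ can be chosen so that the following holds for all $p$ in some nonempty open subset of $\Delta^\circ$: near $p$, the level set through $p$ is the common zero set of some components of $V_{\hat\Gamma(p)}$ whose gradients at $p$ are linearly independent.

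**Fact 3.** Suppose that $\hat\Gamma$ is $C^1$ near some $p_0\in\Delta^\circ$, and that $V_r(p)$ is $C^1$ near $(\hat\Gamma(p_0),p_0)$ with $\partial_rV$ invertible there. Then the regularity condition holds.

*Proof.* On some open set near $p_0$, $D\hat\Gamma$ has constant rank $c$, so its level sets are manifolds of codimension $c$. Differentiating $V_{\hat\Gamma(p)}(p)=0$ gives $\partial_pV=-\partial_rV\,D\hat\Gamma$, which has rank $c$. Choose $c$ components with independent gradients. They define a manifold that contains the level set and has the same dimension, so the two agree locally. ∎

When $V=\nabla_rL$, the matrix $\partial_rV$ is the Hessian of the expected loss. Every property is continuously and regularly $(n,1)$-elicitable, by reporting $p$ itself.

### 2.1 Illustrative example

Consider the 3-norm on four outcomes. Put
$$Q_1=p_1^2-p_1p_2+p_2^2,\qquad Q_2=p_3^2-p_3p_4+p_4^2,\qquad B=p_1+p_2 .$$
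Then $\|p\|_3^3=Q_2+(Q_1-Q_2)B$. The expected loss
$$L_{(\alpha,\beta)}=\tfrac12\alpha^2-\alpha Q_2-\beta(Q_1-Q_2)+\tfrac12(\beta-\alpha B)^2$$
is quadratic in $p$, so it uses two observations. Minimizing over $\beta$ and then over $\alpha$ gives $\alpha=\|p\|_3^3$. One report per *pair* of outcomes thus suffices, and we will see that no regular scheme with two observations uses fewer.

## 3 Geometric Fundamentals

If a property can be computed from $d$ reports, its level sets are filled by algebraic sets of codimension at most $d$. The equations $V_r$ may depend wildly on $r$, so we first replace them by an analytic family.

We call a set or function *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to compact balls, and it is closed under first-order definitions. We use the following standard facts (see van den Dries and Miller, 1996).

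- Definable sets have finite cylindrical decompositions into analytic cells, on which given definable functions are analytic.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable has one-sided limits in $[-\infty,\infty]$.
- A definable set with empty interior is nowhere dense.

The next two lemmas are proved in Appendix A.

**Lemma 4.** Let $F$ be analytic on $\Delta^\circ$ and continuously $(d,m)$-elicitable with $d<n$, and let $\Omega\subset\Delta^\circ$ be a closed ball. Then there exist

- a splitting of the coordinates $p=(u,v)\in\mathbb R^e\times\mathbb R^c$, with $c\le d$ and $e=n-c$,
- an open parameter box $T$, an open box $U\subset\mathbb R^e$, and $\delta>0$,
- definable analytic maps $\varphi:T\times U\to\mathbb R^c$ and $\theta\mapsto f_\theta$ on $T$, where $f_\theta$ is a $d$-tuple of polynomials of degree at most $m$,

such that:

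1. the disc $\{(u,v):|v-\varphi(\theta,u)|\le\delta\}$, for each fixed $(\theta,u)$, lies in $\Omega$, and its center is the only zero of $f_\theta$ in it;
2. $F(u,\varphi(\theta,u))$ does not depend on $u$;
3. $(\theta,u)\mapsto(u,\varphi(\theta,u))$ is a submersion.

By (1), the graph of $\varphi(\theta,\cdot)$ is relatively open in the real zero set of $f_\theta$. Hence $\varphi(\theta,\cdot)$ is algebraic, and the Zariski closure of its graph is irreducible of dimension $e$. The equations $f_\theta$ may still be degenerate along the graph, and their complex zero set may be much larger. We handle this by perturbation, using the following lemma.

**Lemma 5.** Let $B$ be an open box and $g:(0,1)\times B\to\mathbb R^l$ be definable, with $g(\tau,y)\to0$ as $\tau\to0$ for each $y$. For every $j$ there are an open box $B'\subseteq B$ and $\tau_0>0$ such that $g$ is analytic on $(0,\tau_0)\times B'$ and its $y$-derivatives of order at most $j$ tend to zero pointwise on $B'$.

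For $d=1$ we recover the irreducibility argument of Casalaina-Martin et al.

**Corollary 6.** Let $F$ be a polynomial of degree $k$ on $\Delta$ such that $F-t$ is irreducible for all but finitely many $t$. If $F$ is continuously or regularly $(1,m)$-elicitable, then $m\ge k$.

*Proof.* The function $F$ is nowhere locally constant. So Lemma 4, or Definition 2 in the regular case, gives a nonzero polynomial of degree at most $m$ that vanishes on an $(n-1)$-dimensional piece of $\{F=t\}$, for some $t$ with $F-t$ irreducible. This polynomial is divisible by $F-t$. ∎

## 4 Lower Bounds via Geometry

We first give a bound for arbitrary analytic properties in terms of one Taylor coefficient. We then turn to power sums, where degree counts give sharper results.

### 4.1 Analytic properties and higher derivatives

Write $F^{[j]}_p$ for the degree-$j$ term in the Taylor series of $F$ at $p$, viewed as a form on $\mathbb C^n$.

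**Theorem 7.** Let $F$ be analytic on $\Delta^\circ$, let $p_0\in\Delta^\circ$, and let $s$ be the dimension of the cone $\{w\in\mathbb C^n:\nabla F_{p_0}^{[m+1]}(w)=0\}$. If $F$ is continuously $(d,m)$-elicitable, then
$$d\ge\frac{n-s}{2m}.$$

*Proof.* We may assume $d<n$. Choose a subspace $\Lambda\subseteq\mathbb C^n$ of codimension $s$ that meets the cone only at $0$. By compactness, there are $\kappa>0$ and a ball $\Omega$ about $p_0$ with
$$|\nabla F_p^{[m+1]}(w)|\ge\kappa|w|^m\qquad(p\in\Omega,\ w\in\Lambda).\tag{1}$$
Apply Lemma 4 in $\Omega$. Fix $\theta$, drop it from the notation, and let $t$ be the constant value of $F(u,\varphi(u))$. For $\tau>0$ set
$$\eta_\tau(u)=\max_{|v-\varphi(u)|\le\delta}\Big(F(u,v)-\frac{|f(u,v)|^2}{2\tau}\Big),$$
and let $\varphi_\tau(u)$ be a definable choice of maximizer.

Comparison with $v=\varphi(u)$ gives $t\le\eta_\tau(u)\le F(u,\varphi_\tau(u))$ and $|f(u,\varphi_\tau(u))|^2=O(\tau)$. By Lemma 4(1), $\varphi_\tau\to\varphi$ and $\eta_\tau\to t$ pointwise. By Lemma 5 we can fix $u_0$ and a small $\tau$ such that $\varphi_\tau$ and $\eta_\tau$ are analytic near $u_0$, the maximizer is interior there, and
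$$|\nabla(\eta_\tau)^{[m+1]}_{u_0}(w)|\le\tfrac\kappa2|w|^m\qquad(w\in\mathbb C^e).\tag{2}$$

Put $p(u)=(u,\varphi_\tau(u))$ and $\lambda(u)=f(p(u))/\tau$. The first-order condition in $v$ and the chain rule give
$$\nabla F(p(u))-\sum_{i=1}^d\lambda_i(u)\nabla f_i(p(u))=(\nabla\eta_\tau(u),0).\tag{3}$$
This analytic identity extends to complex $u$ near $u_0$. Substitute $u=u_0+zw$, and impose the following conditions on $w\in\mathbb C^e$:

- the coefficients of $z^2,\dots,z^m$ in $\varphi_\tau(u_0+zw)$ vanish;
- the coefficients of $z,\dots,z^m$ in $\lambda(u_0+zw)$ vanish;
- the vector $\hat w=(w,D\varphi_\tau(u_0)w)$ lies in $\Lambda$.

These are $(m-1)c+md+s$ homogeneous equations of positive degree. If $e$ exceeds this number, they have a solution $w\neq0$. For this solution,
$$p(u)=p(u_0)+z\hat w+O(z^{m+1}),\qquad \lambda(u)=\lambda(u_0)+O(z^{m+1}).$$
Each $\nabla f_i$ has degree at most $m-1$, so the sum in (3) has no $z^m$ term. Comparing coefficients of $z^m$ yields
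$$\nabla F^{[m+1]}_{p(u_0)}(\hat w)=\big(\nabla(\eta_\tau)^{[m+1]}_{u_0}(w),0\big).$$
Since $|\hat w|\ge|w|>0$, this contradicts (1) and (2). Therefore $n=e+c\le mc+md+s\le2md+s$. ∎

### 4.2 Power sums and lower bounds using intersection theory

In this subsection $k\ge2$ is an integer, $F(x)=\sum_i x_i^k$, and $F_t=F-t\sigma^k$. Call $t$ *good* if $\nabla F_t$ has no zero in $\mathbb C^N\setminus\{0\}$.

All but finitely many $t$ are good. Indeed, a nonzero solution satisfies $x_i^{k-1}=t\sigma^{k-1}$ for all $i$, so we may scale it to have $\sigma=1$. Then $x_i=\zeta_ix_1$ with $\zeta_i^{k-1}=1$, and $t=(\sum_i\zeta_i)^{1-k}$. For good $t$, the form $F_t$ is irreducible and $\{F=t\}$ is smooth in $\Delta^\circ$.

The idea is to move a level set of $\hat\Gamma$ inside $\{F=t\}$. Each direction of motion imposes a linear equation of low degree on the Lagrange multipliers of $F$. The next lemma bounds the degree of their solution. We write $a,b$ for the two hyperplane classes on $\mathbb P^n\times\mathbb P^{c-1}$ over $\mathbb C$. Monomials in $a,b$ have nonnegative degree on effective cycles (Fulton, 1998).

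**Lemma 8.** Let $f,h^1,\dots,h^{c-1}$ be $c$-tuples of forms of degree $q\ge1$ on $\mathbb C^N$. Suppose that at some $x_0\in\mathbb P^n$ we have $f(x_0)=0$, $Df(x_0)$ has rank $c$, and the $h^j(x_0)$ are independent. Let $Z$ be the component of $\{f=0\}$ through $x_0$, which has dimension $e=n-c$. Let $G$ be the closure of
$$\{(x,\lambda)\in Z\times\mathbb P^{c-1}:\ \text{the }h^j(x)\text{ are independent and }\lambda\cdot h^j(x)=0\text{ for all }j\}.$$
Then $G$ is irreducible, $a^e\cdot G=\deg Z\le q^c$, and
$$a^{e-i}b^i\cdot G\le\binom{c-1}{i}q^i\deg Z\qquad(0\le i\le e).$$

*Proof.* Independent vectors $h^j(x)$ determine $\lambda$, so $G$ is irreducible and projects birationally to $Z$. Bézout's theorem gives $\deg Z\le q^c$.

Put $G_0=Z\times\mathbb P^{c-1}$, and let $G_j$ be an irreducible component of $G_{j-1}\cap\{\lambda\cdot h^j=0\}$ containing $G$. Then $G_{c-1}$ dominates $Z$ and satisfies all the equations, so it equals $G$. The dimension falls by $c-1$ in total, hence by exactly one at each step. Thus $(qa+b)\cdot G_{j-1}-G_j$ is represented by an effective cycle for each $j$. It follows that
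$$a^{e-i}b^i\cdot G\le a^{e-i}b^i(qa+b)^{c-1}\cdot G_0=\binom{c-1}{i}q^i\deg Z.\qquad∎$$

**Theorem 9.** Let $m<k$ and $d<n$. If $F$ is regularly $(d,m)$-elicitable, then
$$\Big(\frac km-1\Big)^{n-d}\le\binom{d-1}{n-d}.$$

*Proof.* For each $c\le d$, consider the triples $(p,f,\delta)$ with $p\in\Delta^\circ$ and $\delta>0$ in which

- $f$ is a $c$-tuple of forms of degree $m$ vanishing at $p$, with independent gradients along $\Delta$;
- $F$ equals $F(p)$ at all zeros of $f$ in $\Delta$ within distance $\delta$ of $p$.

These triples form a semialgebraic set. By regularity, for some $c$ its projection to $\Delta$ has nonempty interior. We have $c\ge1$ because $F$ is nowhere locally constant. Take a selection $p\mapsto(f^p,\delta^p)$ that is analytic on an open set, and choose $p_0$ in that set with $t=F(p_0)$ good. Put $f=f^{p_0}$ and $e=n-c$.

Near $p_0$, the hypersurface $\{F=t\}$ contains $\{f=0\}$. So $Df(p_0)$ maps its tangent space onto a space of dimension $c-1$. Choose curves $\gamma_1,\dots,\gamma_{c-1}$ in this hypersurface, with $\gamma_j(0)=p_0$, whose velocities have independent images. Set
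$$h^j=\frac{d}{dz}f^{\gamma_j(z)}\Big|_{z=0}.$$
Differentiating $f^p(p)=0$ gives $h^j(p_0)=-Df(p_0)\gamma_j'(0)$. These vectors are independent, so Lemma 8 applies with $q=m$ and provides $Z$ and $G$.

Let $x\in\Delta$ be a zero of $f$ near $p_0$. The form $F_t$ vanishes on the cone $\{f=0\}$ near $x$, so
$$\nabla F_t(x)=\lambda\cdot Df(x)\tag{4}$$
for some $\lambda\ne0$. The implicit function theorem gives a curve $x(z)\in\Delta$ with $x(0)=x$ and $f^{\gamma_j(z)}(x(z))=0$. By the choice of the selection, $F_t(x(z))=0$ for small $z$. Hence
$$0=\nabla F_t(x)\,x'(0)=\lambda\cdot Df(x)\,x'(0)=-\lambda\cdot h^j(x).$$
Thus $(x,\lambda)\in G$. Such points are Zariski dense in $G$, because $p_0$ is a smooth real point of $Z$.

By (4), the vectors $\lambda\cdot Df(x)$ and $\nabla F_t(x)$ are therefore proportional on all of $G$. The second never vanishes. So the ratios $(\lambda\cdot\partial_if)/\partial_iF_t$ glue to a global section of $\mathcal O_G(m-k,1)$, which is nonzero by (4). Consequently $b-(k-m)a$ is the class of an effective, possibly empty, divisor on $G$. Multiplying it by $\sum_{i=0}^{e-1}b^i((k-m)a)^{e-1-i}$ gives the first inequality below, and Lemma 8 gives the second:
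$$(k-m)^e\deg Z\ \le\ b^e\cdot G\ \le\ \binom{c-1}{e}m^e\deg Z.$$
This is the claim with $c$ in place of $d$. The quantity $\binom Aj^{1/j}$ is nondecreasing in $A$ and nonincreasing in $j\ge1$, so the claim holds for $d$ as well. ∎

Without regularity the multipliers in (4) need not exist. Applying Lemma 8 to a perturbed system gives the following bound, proved in Appendix B.

**Theorem 10.** Let $d<n$. If $F$ is continuously $(d,m)$-elicitable, then $k^{n-d}<(4m)^n$.

## 5 Examples and Elicitation Frontiers

To match these lower bounds we need a loss that can multiply two polynomials without estimating their product. The following lemma generalizes Section 2.1.

**Lemma 11.** Suppose $F=A_0+\sum_{j=1}^lA_jB_j$ on $\Delta$, where $\deg A_j\le m$ for $0\le j\le l$ and $\deg B_j\le m/2$. Then $F$ is regularly $(l+1,m)$-elicitable, with a polynomial report map whose first coordinate is $F$.

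*Proof.* For $r=(\alpha,\beta)\in\mathbb R\times\mathbb R^l$, put
$$L_r=\tfrac12\alpha^2-\alpha A_0-\sum_{j=1}^l\beta_jA_j+\tfrac12\sum_{j=1}^l(\beta_j-\alpha B_j)^2 .$$
This has degree at most $m$ in $p$. Completing squares,
$$L_r=\tfrac12(\alpha-F)^2+\tfrac12\sum_{j=1}^l(\beta_j-\alpha B_j-A_j)^2-\tfrac12F^2-\tfrac12\sum_{j=1}^lA_j^2 .$$
So $L_r$ is quadratic in $r$ with positive definite Hessian, and its minimizer is $\alpha=F$, $\beta_j=A_j+FB_j$. Take $V_r=\nabla_rL_r$ and apply Fact 3. ∎

### 5.1 Norms of distributions

**Theorem 12.** Let $N\ge3$ and $1\le m<k$ be integers.

**(a)** If the $k$-norm is continuously $(d,m)$-elicitable, then
$$d\ge\max\Big\{2,\ \frac{N-2}{2m},\ \Big(1-\frac{\log4m}{\log k}\Big)(N-1)\Big\}.$$
If moreover $k\ge(4m)^{N-1}$, then $d\ge N-1$.

**(b)** If it is regularly $(d,m)$-elicitable, then
$$d\ge\max\Big\{\Big\lceil\frac N2\Big\rceil,\ \Big(1-\frac{3m}k\Big)(N-1)\Big\}.$$
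If moreover $k>m(N-2)$, then $d\ge N-1$.

**(c)** It is $(\lceil N/2\rceil,k-1)$-elicitable if $k$ is odd, and $(\lceil N/2\rceil+1,m)$-elicitable if $m\ge2\lceil k/3\rceil$. Both schemes are regular, with $C^\infty$ report map and link.

*Proof.* We may replace the norm by $F=\sum_ip_i^k$.

(a) Corollary 6 gives $d\ge2$. The form $F_p^{[m+1]}$ is the restriction of $\binom k{m+1}\sum_ip_i^{k-m-1}w_i^{m+1}$ to $\sum_iw_i=0$. Its gradient vanishes only when the numbers $p_i^{k-m-1}w_i^m$ are all equal, which confines $w$ to finitely many lines. So Theorem 7 applies with $s\le1$. The remaining statements follow from Theorem 10.

(b) We may assume $e=n-d\ge1$. By Theorem 9, $\binom{d-1}e$ is positive, so $e\le d-1$, that is, $d\ge N/2$. The estimate $\binom{d-1}e\le(3d/e)^e$ gives $ek/m\le3d+e\le3n$, which is the second bound. The estimate $\binom{d-1}e\le(d-1)^e$ gives $k\le md\le m(N-2)$, which proves the last statement.

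(c) Partition the outcomes into $l=\lceil N/2\rceil$ blocks of size one or two. If $k$ is odd, the power sum over block $j$ is $Q_jB_j$, where $B_j$ is the mass of the block and $\deg Q_j=k-1$. Since $\sum_jB_j=1$,
$$F=Q_l+\sum_{j<l}(Q_j-Q_l)B_j,$$
and Lemma 11 uses $l$ reports.

For the second claim, put $i=\lfloor k/3\rfloor$ if $k$ is odd and $i=2\lfloor k/6\rfloor$ if $k$ is even. The power sum over each block factors over $\mathbb R$ into linear and quadratic forms, and so has a real factor of degree $i$. Since $2i\le k-i\le2\lceil k/3\rceil\le m$, Lemma 11 applies with $A_0=0$ and $l$ products. ∎

The bound $(N-2)/(2m)$ also holds for every $m$ when $k>0$ is not an integer, since $\binom k{m+1}$ is then never zero. This covers the Rényi entropies of non-integer order.

**Corollary 13.** For $N\ge4$, the regular elicitation frontier of the 3-norm is
$$\{(N-1,1),\ (\lceil N/2\rceil,2),\ (1,3)\}.$$

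*Proof.* Theorem 12 settles $m=2$, and Lemma 11 with $l=0$ settles $m\ge3$. The case $m=1$ is known: fewer than $n$ affine equations through an interior point would make the strictly convex function $F$ constant on a segment. ∎

### 5.2 Shannon entropy

Casalaina-Martin et al. constructed an oscillating property that one report cannot elicit from any number of observations. For entropy the same failure persists up to $N-2$ reports.

**Theorem 14.** For every $m$, if $H(p)=-\sum_ip_i\log p_i$ is continuously $(d,m)$-elicitable, then $d\ge N-1$.

*Proof.* Suppose $d<n$. The graphs in Lemma 4 have dimension $e\ge1$ and cover an open set. One of them therefore passes through a point $p$ whose $N$ coordinates are linearly independent over $\mathbb Q$. Varying one coordinate of $u$ gives a nonconstant analytic arc $p(z)$, with $p(0)=p$ and algebraic coordinate functions, on which $H$ is constant.

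The functions $p_i(z)$ extend to nonzero meromorphic functions on a compact connected Riemann surface. One of them is nonconstant, so it has a zero $P$. Continue the identity $\sum_ip_i\log p_i=\text{const}$ to a punctured disc about $P$, along a path avoiding all zeros and poles, and then continue it once around $P$. Subtracting the two identities gives
$$\sum_i\operatorname{ord}_P(p_i)\,p_i\equiv0 .$$
At $z=0$ this is a nontrivial integer relation among the coordinates of $p$, a contradiction. ∎

### 5.3 Central moments

Let the outcomes be distinct real numbers, and let $\mu_k=\mathbb E[(Y-\mathbb EY)^k]$. Casalaina-Martin et al. showed that $\mu_k$ is $(1,k)$-elicitable and $(j+1,\lceil k/j\rceil)$-elicitable for $1\le j\le k$. With two observations, this uses about $k/2$ reports.

**Theorem 15.** Let $k\ge3$ and $N\ge k+1$. The continuous and regular elicitation frontiers of $\mu_k$ both equal $\{(k,1),(2,2),(1,k)\}$.

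*Proof.* For $m=1$, the first $k$ raw moments suffice. Jia (2026, Theorem 2) proves that on any nonempty open convex set of positive distributions on $k+1$ real outcomes, $\mu_k$ is not $(k-1,1)$-elicitable, with no regularity assumed. Restricting to a face of $\Delta$ gives the same bound here.

For $m=2$, start from the known identification function of the pair $(\mathbb EY,\mu_k)$ (see Jia, 2026),
$$V_{(\alpha,\beta)}(p)=\big(\mathbb EY-\alpha,\ \mathbb E(Y-\alpha)^k-\beta\big).$$
It satisfies Fact 3. The two-observation loss
$$(y_1-\alpha)(y_2-\alpha)+\big((y_1-\alpha)^k-\beta\big)\big((y_2-\alpha)^k-\beta\big)$$
has expectation $|V_{(\alpha,\beta)}(p)|^2$, so it elicits this pair.

Finally, use the moments $M_j=\mathbb EY^j$, $1\le j\le n$, as affine coordinates on $\Delta$. Then
$$\mu_k=(1-k)(-M_1)^k+\binom k2(-M_1)^{k-2}M_2+(\text{terms of degree at most }k-2).$$
So $\mu_k$ has degree $k$, and Lemma 11 gives $(1,k)$. The binomial expansion also shows that $\mu_k=A(M_1)+\sum_{j\ge2}B_j(M_1)M_j$ with $B_2\ne0$. Any factorization of $\mu_k-t$ must have a factor depending only on $M_1$, which divides both $A-t$ and $B_2$. A nonconstant such factor exists for only finitely many $t$. Corollary 6 now excludes $(1,k-1)$. ∎

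## 6 Conclusion and Future Work

For fixed $k$, the $k$-norm needs $\Theta(N)$ reports with fewer than $k$ observations and one report otherwise. Two gaps remain in the constant. First, our proof of the bound $\lceil N/2\rceil$ uses regularity, and we do not know whether a degenerate continuous scheme can do better. Second, the exact regular frontier is open in general when $m<2\lceil k/3\rceil$. Theorem 12 allows a saving of at most $3m(N-1)/k$ reports, but we have no matching construction when $m$ is much smaller than $k$.

## Appendix A. Families of Level Sets: Proofs of Lemmas 4 and 5

We use the following theorem (Hurewicz and Wallman, 1941, Theorem VI 7): a continuous map from a closed $n$-ball to $\mathbb R^d$ has a fiber of topological dimension at least $n-d$.

*Proof of Lemma 4.* For each splitting $p=(u,v)\in\mathbb R^e\times\mathbb R^c$ with $c\le d$, define a set $\mathcal A$ of triples $(f,u,v)$, where $f$ ranges over $d$-tuples of polynomials of degree at most $m$. A triple belongs to $\mathcal A$ if $f(u,v)=0$ and, in some open box about $(u,v)$ contained in $\Omega$, the zero set of $f$ is the graph of a continuous function of $u$ and $F$ is constant on this graph. The set $\mathcal A$ is definable.

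By the dimension theorem, every open ball in $\Omega$ meets some level set $\{V_r=0\}$ in a set of dimension $e\ge n-d$. This set is semialgebraic, so near some point it is an $e$-dimensional manifold, and hence a graph over $e$ of the coordinates. The function $F$ is constant on it. The projections of the finitely many sets $\mathcal A$ therefore have dense union in $\Omega$.

Decompose each $\mathcal A$ into analytic cells, ordering the variables as $(f,u,v)$. For fixed $(f,u)$ the admissible $v$ are isolated, so every cell is a graph $v=\varphi(f,u)$. Keep the cells whose fibers over $f$ have dimension $e$. Each nonempty fiber $\mathcal A_f$ is an $e$-dimensional manifold, so the retained cells are dense in it. Their projections are thus still dense in $\Omega$, and one of these projections has nonempty interior. By Sard's theorem, the projection of that cell is a submersion on a nonempty open subset.

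Parametrize the image of this cell in $f$-space by $\theta$. The cell is then a graph over an open set of pairs $(\theta,u)$, and restricting to a box gives (3). By the definition of $\mathcal A$, $F(u,\varphi(\theta,u))$ is locally constant in $u$, which gives (2). Finally, each $(\theta,u)$ admits a radius satisfying (1). A definable choice of this radius is continuous, and hence bounded below, on a smaller box. ∎

*Proof of Lemma 5.* Treating the coordinates in turn, we may assume $l=1$. A cell decomposition with $\tau$ as the last variable makes $g$ analytic on some $(0,\tau_0)\times B'$. The limit $\ell(y)=\lim_{\tau\to0}\partial_{y_i}g(\tau,y)$ exists in $[-\infty,\infty]$. The definable set $\{\ell>0\}$ is the union, over integers $q>1/\tau_0$, of the definable sets
$$\{y:\ \partial_{y_i}g(\tau,y)\ge1/q\text{ for all }\tau<1/q\}.$$
Each has empty interior, since otherwise the mean value theorem would contradict $g\to0$. Each is therefore nowhere dense, and by Baire's theorem $\{\ell>0\}$ has empty interior. So it too is nowhere dense, as is $\{\ell<0\}$. Hence $\ell=0$ on a smaller box. Repeat this for each derivative of order at most $j$. ∎

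## Appendix B. Degenerate Equations: Proof of Theorem 10

Apply Lemma 4 to $F=\sum_ip_i^k$. We have $c\ge1$, because $F$ is nowhere locally constant. By (3), $F$ takes a good value $t$ on one of the graphs. By (2) and (3), the preimage of $\{F=t\}$ has the form $T'\times U$ and maps submersively to that hypersurface. Pass to a $(c-1)$-dimensional submanifold of $T'$, reparametrize, and shrink. We may then assume that $T\subseteq\mathbb R^{c-1}$, that $F(u,\varphi(\theta,u))=t$ throughout, and that $D_\theta\varphi$ has rank $c-1$.

**Perturbing the equations.** Put $q=2m-1$. For fixed $(\theta,u)$, the critical values of the polynomial map $v\mapsto\nabla_v\frac12|f_\theta(u,v)|^2$ lie in a proper algebraic subset of $\mathbb R^c$. Choose $\varepsilon\in\mathbb R^c$ outside these subsets for a countable dense set of pairs $(\theta,u)$. For each such pair, $\tau\varepsilon$ is a regular value for all but finitely many $\tau$.

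Let $\varphi_\tau(\theta,u)$ be a definable minimizer of $\frac12|f_\theta(u,v)|^2-\tau\varepsilon\cdot v$ over $|v-\varphi(\theta,u)|\le\delta$. By Lemma 4(1), $\varphi_\tau\to\varphi$ pointwise. By Lemma 5, after shrinking the boxes, $\varphi_\tau$ is analytic for small $\tau$ and its first derivatives converge pointwise as well. Fix $(\theta_0,u_0)$ in the smaller box and in the countable dense set.

For small $\tau$ the minimizer is interior near $(\theta_0,u_0)$. So the $c$-tuple
$$g_\theta=\nabla_v\tfrac12|f_\theta|^2-\tau\varepsilon$$
vanishes at $(u,\varphi_\tau(\theta,u))$ for nearby $(\theta,u)$. Regard $g_\theta$ as a tuple of forms of degree $q$. Put $g=g_{\theta_0}$ and $h^j=\partial_{\theta_j}g_\theta|_{\theta_0}$. At $(u_0,\varphi_\tau(\theta_0,u_0))$ the matrix $D_vg$ is invertible, and $h^j=-D_vg\,\partial_{\theta_j}\varphi_\tau$. These vectors are independent for small $\tau$. Lemma 8 therefore applies to $g,h^1,\dots,h^{c-1}$ and gives a variety $G_\tau$.

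**Bounding the degree.** Let $W_\tau\subset\mathbb P^{N^2-1}$ be the closure of the image of $G_\tau$ under
$$(x,\lambda)\mapsto x\otimes(\lambda\cdot Dg(x)).$$
The image determines $x$, so $\dim W_\tau=e$. The map is given by forms of bidegree $(q,1)$, so Lemma 8 yields
$$\deg W_\tau\le(qa+b)^e\cdot G_\tau\le q^{e+c}\sum_i\binom ei\binom{c-1}i=q^n\binom{n-1}e=:D.$$

Let $x_\tau(u)\in\mathbb R^N$ be the distribution $(u,\varphi_\tau(\theta_0,u))$. Let $\nu_\tau(u)\in\mathbb R^N$ be the cross product of $x_\tau(u)$ and the $n-1$ partial derivatives of $(\theta,u)\mapsto(u,\varphi_\tau(\theta,u))$ at $(\theta_0,u)$, all viewed in $\mathbb R^N$.

For $u$ near $u_0$, these $n$ vectors are independent. If $(x_\tau(u),\lambda)\in G_\tau$, the nonzero covector $\lambda\cdot Dg$ annihilates all of them. For $x_\tau$ this is Euler's identity. For the $u$-derivatives it holds because $g$ vanishes on the graph, and for the $\theta$-derivatives because $\lambda\cdot h^j=0$. So $x_\tau(u)\otimes\nu_\tau(u)$ lies in the cone over $W_\tau$ for $u$ near $u_0$, and by analyticity for all $u\in U$.

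**Passing to the limit.** As $\tau\to0$, this tensor tends to a nonzero multiple of $x\otimes\nabla F_t(x)$, where $x=(u,\varphi(\theta_0,u))$. Let $Z_0\subset\mathbb P^n$ be the Zariski closure of these points $x$. It is irreducible of dimension $e$. Since $t$ is good, $x\mapsto x\otimes\nabla F_t(x)$ embeds $\mathbb P^n$ by forms of degree $k$. The image $W$ of $Z_0$ therefore has degree $k^e\deg Z_0\ge k^e$.

Take a sequence $\tau_j\to0$. Choose a linear projection $\pi$ to $\mathbb P^{e+1}$ that is birational on $W$ and whose center misses $W$ and every $W_{\tau_j}$. Each $\pi(W_{\tau_j})$ lies in the zero set of a form of degree $D$ whose coefficient vector has norm one. A subsequence of these forms converges to a nonzero form. This form vanishes on the projected limit points above, and so on the hypersurface $\pi(W)$, which has degree $\deg W$. Hence
$$k^{n-d}\le k^e\le\deg W\le D=(2m-1)^n\binom{n-1}e<(4m)^n.\qquad∎$$
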